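# The Optimal Size of Determinantal Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a weighted subset of a data set on which a cost can be evaluated, for all parameters at once, with relative error $\epsilon$. Tremblay, Barthelmé and Amblard proved that a sample from a determinantal point process (DPP) with suitable marginals is a coreset once it has order $\mathfrak S^2\epsilon^{-2}\log\eta$ points, where $\mathfrak S$ is the total sensitivity and $\eta$ is a covering number. Later work lowered the exponent of $1/\epsilon$ for data drawn from regular distributions. We determine the size needed by the best kernel, for every data set and every cost. Up to an absolute factor and a term nearly linear in $1/\epsilon$, it is $\min_{\mathcal P}\{|\mathcal P|+w(\mathcal P)^2/\epsilon^2\}$. Here $\mathcal P$ is a partition of the data and $w(\mathcal P)$ is the Gaussian width of the variation of the cost inside its cells. For Lipschitz costs with a $D$-dimensional parameter, the worst-case size has order $\epsilon^{-2}\log\log(1/\epsilon)/\log^{2/D}(1/\epsilon)$. For $k$-means and linear regression in dimension $d\ge3$, we obtain the exponent $2d/(d+2)$ on arbitrary data.

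## 1. Introduction

A learning algorithm that is too slow for a data set can be run on a weighted sample instead. Little is lost if the sample approximates the cost uniformly in the parameter, that is, if it is a coreset. Earlier work on random coresets and related sampling schemes falls into four groups.

1. **Independent sampling.** Points are drawn with probabilities proportional to their sensitivities (Langberg and Schulman, 2010; Feldman and Langberg, 2011; Bansal et al., 2024). The resulting bounds are at least quadratic in $1/\epsilon$.

2. **DPPs on arbitrary data.** Tremblay et al. (2019) proved a coreset theorem for DPPs. Their bound depends only on the marginal probabilities, so it shows no gain from repulsion. They left open the minimum number of samples and the choice of the best kernel.

3. **DPPs on regular data.** Bardenet et al. (2024) turned variance bounds into coreset guarantees and obtained size $\tilde O(\epsilon^{-2d/(d+1)})$ for data drawn from a regular density on $\mathbb R^d$; see also Jaquard and Keriven (2026). Chakraborty et al. (2026) obtained this exponent for clustering, under distributional assumptions. The wavelet kernels of Tran et al. (2026) have variance $O(m^{-1-2/d})$, which corresponds to the exponent $2d/(d+2)$. Their result assumes a loss that is Lipschitz in the data point and data drawn from a smooth positive density.

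4. **Stratified sampling.** One point is drawn from each cell of a partition (Haber, 1966), and the variance is then a quantization error (Corlay and Pagès, 2015). This design is a DPP (Bardenet et al., 2024; Tran et al., 2026). Loonis and Mary (2019) discuss the search for optimal determinantal designs in survey sampling.

These works analyse particular samplers. We ask how small a coreset can be when all kernels compete on one given data set.

### 1.1 Contributions

- **Theorem 4** replaces the bound of Tremblay et al. by a size that is both sufficient and necessary, instance by instance. It is attained by a block-diagonal kernel. Above a threshold nearly linear in $1/\epsilon$, no other kernel does better by more than an absolute factor.
- **Theorem 8** gives the exact worst-case rate for Lipschitz costs with a finite-dimensional parameter. The rate is $o(\epsilon^{-2})$, but the exponent $2$ cannot be lowered in this generality.
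- **Corollaries 9 and 10** treat $k$-means and linear regression with no distributional assumption.
- **Corollary 11** finds a kernel within a factor $O(\log\eta)$ of optimal by linear programming.

Sufficiency follows from stratification and generic chaining. The main new step is the converse, which extracts a good partition from an arbitrary kernel without losing a logarithmic factor (Lemma 6).

### 1.2 Organization of the paper

Section 2 fixes notation. Section 3 states the coreset theorems, Section 4 applies them, Section 5 treats computation and Section 6 concludes. The longer proofs are in the appendices.

## 2. Background

Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.1 Problem and coresets

We identify the data set $\mathcal X=\{x_1,\dots,x_n\}$ with $\{1,\dots,n\}$. The cost of $\theta\in\Theta$ is $L(\theta)=\sum_if(x_i,\theta)$, with $f\ge0$. Its minimum $L^{\rm opt}>0$ is attained at $\theta^{\rm opt}$, and $\langle f\rangle_{\rm opt}=L^{\rm opt}/n$.

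For a random subset $\mathcal S$ with marginals $\pi_i=\mathbb P(i\in\mathcal S)>0$, put
$$\hat L(\theta)=\sum_{i\in\mathcal S}\frac{f(x_i,\theta)}{\pi_i},\qquad \mathcal E=\sup_{\theta\in\Theta}\Big|\frac{\hat L(\theta)}{L(\theta)}-1\Big|.$$
The sample is an *$\epsilon$-coreset* if $\mathcal E\le\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$.

### 2.2 Sensitivity and grids

Let $r_i(\theta)=f(x_i,\theta)/L(\theta)$. The sensitivities are $\sigma_i=\sup_\theta r_i(\theta)$, and $\mathfrak S=\sum_i\sigma_i\ge1$. For a positive probability vector $p$, let
$$s=s(p)=\max_i\sigma_i/p_i .$$
Then $s\ge\mathfrak S$, with equality when $p$ is proportional to the sensitivities.

**Definition 1 (Grid).** A finite set $\Gamma\subset\Theta$ is an *$\epsilon$-grid* if there is a map from $\Theta$ to $\Gamma$ such that every $\theta^*\in\Gamma$ satisfies
$$\sum_i\ \sup_{\theta\mapsto\theta^*}|r_i(\theta)-r_i(\theta^*)|\le\epsilon/3 .$$
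We write $\eta=|\Gamma|$.

Tremblay et al. assume that $f$ is $\gamma$-Lipschitz in $\theta$ and that $\eta$ balls of radius $\epsilon\langle f\rangle_{\rm opt}/(6\gamma)$ cover $\Theta$. The centres of these balls form an $\epsilon$-grid, because in the ball around $\theta^*$
$$|r_i(\theta)-r_i(\theta^*)|\le\frac{|f(x_i,\theta)-f(x_i,\theta^*)|+r_i(\theta^*)|L(\theta)-L(\theta^*)|}{L(\theta)}\le\frac\epsilon{6n}+\frac\epsilon6r_i(\theta^*).$$

### 2.3 Determinantal point processes

An *$m$-DPP* draws a set $\mathcal S$ of size $m$ with probability proportional to $\det\mathsf L_{\mathcal S}$, where $\mathsf L$ is positive semi-definite. It is *projective* if $\mathsf L$ is a projection of rank $m$.

We use the following facts (Borcea et al., 2009; see also Anari et al., 2016). Every $m$-DPP is *strongly Rayleigh*: the polynomial $P(z)=\mathbb E\prod_{i\in\mathcal S}z_i$ does not vanish when all $\operatorname{Im}z_i>0$. This property implies pairwise negative correlation. It is preserved by conditioning on a point being sampled and then deleting that point, and by independent unions on disjoint ground sets.

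For a strongly Rayleigh sample of fixed size, let $\nu_{ij}=\pi_i\pi_j-\mathbb P(i,j\in\mathcal S)$ for $i\ne j$, and $\nu_{ii}=\pi_i^2$. Then
$$\nu_{ij}=\nu_{ji},\qquad0\le\nu_{ij}\le\pi_i\pi_j,\qquad\sum_j\nu_{ij}=\pi_i.\tag{1}$$
In particular $q_{ij}=\nu_{ij}/\pi_i$ defines a probability vector $q_i$. The statistic $\Lambda(g)=\sum_{i\in\mathcal S}g(i)$ satisfies
$$\operatorname{Var}\Lambda(g)=\tfrac12\mathcal D_\nu(g),\qquad\mathcal D_\nu(g)=\sum_{i,j}\nu_{ij}(g(i)-g(j))^2.\tag{2}$$
The *oscillation* of $g$ is $\max g-\min g$.

Given $p$ and a partition of the data into blocks, the *block DPP* draws one point from each block $B$, independently, with probabilities $p_i/p(B)$. It is projective, with $\mathsf L_{ij}=\sqrt{p_ip_j}/p(B)$ for $i,j$ in the same block $B$, and $\mathsf L_{ij}=0$ otherwise.

### 2.4 The earlier coreset theorem

**Theorem 2 (Tremblay et al., 2019).** Under the Lipschitz assumption of Section 2.2, an $m$-DPP with marginals $mp$ is an $\epsilon$-coreset with probability at least $1-\delta$ if
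$$m\ge\frac{32}{\epsilon^2}\max\Big(s,\frac1{n\min_ip_i}\Big)^2\log\frac{4\eta}\delta.$$

## 3. Coreset theorems

### 3.1 The optimal size

Fix $p$ and $\Gamma$. The *profiles* $u_\theta(i)=r_i(\theta)/p_i$ take values in $[0,s]$ and have $p$-mean $1$. For a partition $\mathcal P$ of the data, let $g^{\mathcal P}(i)$ be the $p$-average of $g$ over the cell of $i$, and let
$$Q_{\mathcal P}(g)=\sum_ip_i\big(g(i)-g^{\mathcal P}(i)\big)^2 .$$

**Definition 3.** With independent standard Gaussian variables $\xi_i$, put
$$w(\mathcal P)=\mathbb E\max_{\theta\in\Gamma}\Big|\sum_i\xi_i\sqrt{p_i}\big(u_\theta(i)-u_\theta^{\mathcal P}(i)\big)\Big|,\qquad v(\mathcal P)=\max_{\theta\in\Gamma}Q_{\mathcal P}(u_\theta),$$
$$m^\circ=m^\circ(p)=\min_{\mathcal P}\Big\{|\mathcal P|+\frac{w(\mathcal P)^2}{\epsilon^2}\Big\}.$$

The usual bounds on Gaussian maxima give
$$\tfrac2\pi\,v\le w^2\le2v\log(2\eta).\tag{3}$$

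**Theorem 4 (Optimal determinantal coresets).** Let the data and the cost be arbitrary, let $p$ be a positive probability vector, and let $\Gamma$ be an $\epsilon$-grid.

(i) For every partition $\mathcal P$ and every
$$M\ge C\Big(\frac{w(\mathcal P)^2+v(\mathcal P)\log(2/\delta)}{\epsilon^2}+\frac s\epsilon\log\frac{2\eta}\delta\Big),$$
there is a block DPP with at most $|\mathcal P|+2M$ points and marginals $\pi_i\ge\min(1,Mp_i)$ that is an $\epsilon$-coreset with probability at least $1-\delta$. In particular, $C\big(m^\circ\log(2/\delta)+s\epsilon^{-1}\log(2\eta/\delta)\big)$ points suffice.

(ii) Suppose that an $m$-DPP with marginals $mp$ is an $\epsilon$-coreset with probability at least $3/4$, and that
$$m\ge C\,\frac s\epsilon\log^2(2\eta)\log(2m).\tag{4}$$
Then $m\ge c\,m^\circ$.

(iii) Every $m$-DPP with marginals $mp$ and $\mathbb E\mathcal E\le\epsilon$ satisfies $m\ge c\,m^\circ-s\epsilon^{-1}\log^3(2s\eta/\epsilon)$.

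Parts (ii) and (iii) hold for any finite nonempty $\Gamma\subset\Theta$, and for any strongly Rayleigh sample of fixed size.

Part (i) is proved in Appendix A, and parts (ii) and (iii) in Section 3.3. The marginals can also be optimized.

**Corollary 5.** Let $C\epsilon^{-1}\log^2(2\eta)\log(2n)\le\alpha\le1/\max_i\sigma_i$. Consider the least $m$ for which some $m$-DPP with all $\pi_i\ge\alpha\sigma_i$ is an $\epsilon$-coreset with probability at least $3/4$. This $m$ is within an absolute factor of
$$\inf_p\{m^\circ(p)+\alpha s(p)\}.$$

*Proof.* Part (i) with $M=Cm^\circ+\alpha s$ gives the upper bound, with $\pi_i\ge\min(1,\alpha\sigma_i)=\alpha\sigma_i$. Conversely, given such an $m$-DPP, take $p=\pi/m$. Then $\alpha s\le m\le n$, so (4) holds and part (ii) applies. ∎

For comparison, the condition of Theorem 2 forces $\pi_i\ge32\epsilon^{-2}\sigma_i$.

### 3.2 Links with the iid case and with other kernels

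1. For the one-cell partition, $v\le s$. By (3), part (i) then needs $Cs\epsilon^{-2}\log(2\eta/\delta)$ points, which already saves a factor of order $s$ over Theorem 2.

2. By the central limit theorem, $m$ independent draws from $p$ have expected error asymptotic to $w(\{\mathcal X\})/\sqrt m$ on $\Gamma$. The gain from repulsion is therefore measured by how fast $w$ decreases as the data are partitioned.

3. Any $m$-DPP covered by part (ii) can be replaced by a block DPP with $Cm\log(2/\delta)$ points and failure probability $\delta$. This applies to Gaussian, polynomial and wavelet kernels alike, on every data set.

4. Some lower limit on $m$ is needed in part (ii). If $r_1(\theta)=p_1=0.9$ for all $\theta$, a single draw is an exact coreset with probability at least $0.9$, however hard the remaining points are.

### 3.3 From a kernel to a partition

The converse rests on two lemmas, proved in Appendices B and C. The first turns the pair correlations of a sampler into a partition.

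**Lemma 6.** Let $\pi=Mp$, where entries larger than $1$ are allowed, and let $\nu$ satisfy (1). For any $N$ functions of oscillation at most $b$, there is a partition $\mathcal P$ with at most $9M$ cells such that each of these functions satisfies
$$M\,Q_{\mathcal P}(g)\le C\big(\mathcal D_\nu(g)+b^2\log(2N)\big).$$
A randomized procedure that reads only $\nu$ finds such a partition with probability at least $1/4$.

The second passes from the sampler to a Gaussian vector.

**Lemma 7.** Let $\mathcal S$ be strongly Rayleigh of size $m$. Let $g_1,\dots,g_\eta$ have oscillation at most $b\le c\epsilon/(\log^2(2\eta)\log(2m))$. Put $X_a=\Lambda(g_a)-\mathbb E\Lambda(g_a)$, and let $G$ be the centred Gaussian vector with the covariance of $X$. If $\mathbb P(\max_a|X_a|\le\epsilon)\ge3/4$, then
$$\max_a\operatorname{Var}X_a\le25\epsilon^2\qquad\text{and}\qquad\mathbb E\max_a|G_a|\le8\epsilon.$$

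*Proof of Theorem 4 (ii) and (iii).* In case (ii), let $t=1$. In case (iii), let $t$ be the least positive integer such that (4) holds with $tm$ in place of $m$. Put $M=tm$. In case (iii) we have $M\le m+Cs\epsilon^{-1}\log^3(2s\eta/\epsilon)$. In both cases it therefore suffices to prove $m^\circ\le CM$.

Take the union of $t$ independent samples on disjoint copies of the data. It is strongly Rayleigh of size $M$. The functions $g_\theta=u_\theta/M$ take values in $[0,b]$, where $b=s/M$. The centred statistic of $g_\theta$ is an average of $t$ copies of $\hat L(\theta)/L(\theta)-1$. Its largest absolute value on $\Gamma$ is thus at most $4\epsilon$ with probability at least $3/4$, by hypothesis in case (ii) and by Markov's inequality in case (iii).

Let $\mathcal G=\{\pm g_\theta:\theta\in\Gamma\}$. Lemma 7 and (2) give a centred Gaussian process on $\mathcal G$ with
$$\mathbb E\max_gG_g\le32\epsilon,\qquad\mathbb E(G_g-G_{g'})^2=\tfrac12\mathcal D_{t\nu}(g-g').$$

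The pair $(t\pi,t\nu)$ satisfies (1) on the original data set. Apply Lemma 6 to this pair and to the differences $g-g'$ of elements of $\mathcal G$. For the resulting partition, put
$$Y_g=\sqrt M\sum_i\xi_i\sqrt{p_i}\big(g(i)-g^{\mathcal P}(i)\big).$$
Then
$$\mathbb E(Y_g-Y_{g'})^2\le C\big(\mathbb E(G_g-G_{g'})^2+b^2\log(2\eta)\big).$$

The Sudakov–Fernique inequality says that a centred Gaussian process with larger increments has a larger expected maximum. Compare $Y_g$ with $C(G_g+b\sqrt{\log(2\eta)}\,\zeta_g)$, where the $\zeta_g$ are further independent standard Gaussians. This gives
$$w(\mathcal P)/\sqrt M=\mathbb E\max_gY_g\le C\big(\epsilon+b\log(2\eta)\big)\le C\epsilon.$$
Hence $m^\circ\le9M+w(\mathcal P)^2/\epsilon^2\le CM$. ∎

### 3.4 The worst case over Lipschitz costs

Fix an integer $D\ge1$ and a number $\kappa\ge1$. Call an instance *$(D,\kappa)$-Lipschitz* if there is an $R>0$ such that:

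- $\Theta$ has diameter at most $2R$, and for every $t\le R$ it is covered by $(3R/t)^D$ balls of radius $t$;
- $f$ is $\gamma$-Lipschitz in $\theta$, with $\gamma R\le\kappa\langle f\rangle_{\rm opt}$.

Nothing is assumed about how $f$ depends on the data point. Consider also the condition
$$\pi_i\ge\min\big(1,\ \sigma_i\,\epsilon^{-1}\log^2(1/\epsilon)\big)\quad\text{for all }i,\tag{5}$$
which holds for every DPP certified by Theorem 2.

**Theorem 8.** There are $\epsilon_0,C,c>0$, depending only on $D$ and $\kappa$, such that the following hold for $\epsilon\le\epsilon_0$.

(a) Every $(D,\kappa)$-Lipschitz instance has a projective DPP satisfying (5) that is an $\epsilon$-coreset with probability at least $1-\delta$ and has size
$$m\le C\,\frac{\log\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2\log^{2/D}(1/\epsilon)}.$$

(b) On some $(D,1)$-Lipschitz instance, every $m$-DPP satisfying (5) that is an $\epsilon$-coreset with probability at least $3/4$ has
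$$m\ge c\,\frac{\log\log(1/\epsilon)}{\epsilon^2\log^{2/D}(1/\epsilon)}.$$

The proof is in Appendix D. On these instances, Theorem 2 gives order $\epsilon^{-2}\log(1/\epsilon)$.

## 4. Applications: $k$-means and linear regression

### 4.1 $k$-means

Here $x_i\in\mathbb R^d$ and $f(x,\theta)=\min_{y\in\theta}\|x-y\|^2$. The $k$ centres range over the smallest ball containing the data, whose diameter is $\rho$. Tremblay et al. show that their Lipschitz assumption holds with
$$\log\eta\le kd\log\big(1+24\rho^2/(\epsilon\langle f\rangle_{\rm opt})\big).$$

**Corollary 9.** Let $T=k(2+\log_4(kn))$ and $H=\log(2\eta/\delta)$. Every data set has a projective DPP that is an $\epsilon$-coreset with probability at least $1-\delta$ and has size
$$m\le T+C\,T^{2/(d+2)}(H/\epsilon^2)^{d/(d+2)}+CkH/\epsilon.$$

For fixed $d$, this is $\tilde O(k\epsilon^{-2d/(d+2)}+k^2/\epsilon)$. Chakraborty et al. (2026) obtain $\tilde O(k^{d/(d+1)}\epsilon^{-2d/(d+1)})$ under distributional assumptions, with constants that depend on a lower bound for $\langle f\rangle_{\rm opt}$. For $d\ge2$, our exponent of $1/\epsilon$ is smaller.

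*Proof.* We use the rings of Chen (2009), subdivided as in Har-Peled and Mazumdar (2004). Let $a_j$ be optimal centres with nonempty clusters $P_j$, and let $\rho_j^2=L^{\rm opt}/(k|P_j|)$. For $i\in P_j$, let $R_i$ be the least of $\rho_j,2\rho_j,4\rho_j,\dots$ that is at least $\|x_i-a_j\|$. A *ring* consists of the points with the same $j$ and the same $R_i$. Since $\|x_i-a_j\|^2\le kn\rho_j^2$, there are at most $T$ rings. Put $Z=\sum_iR_i^2\le5L^{\rm opt}$ and $p_i=R_i^2/Z$.

Fix $\theta$, and let $d_j$ be the distance from $a_j$ to $\theta$. The triangle inequality gives $\sum_j|P_j|d_j^2\le4L(\theta)$ and $f(x_i,\theta)\le2R_i^2+2d_j^2$. Hence $s\le10+40k$.

Split each ring into cells of diameter at most $hR_i$. Within a cell, $f(\cdot,\theta)$ varies by at most $2hR_i(R_i+d_j)$. Therefore
$$Q_{\mathcal P}(u_\theta)\le\frac{4h^2Z}{L(\theta)^2}\sum_j\sum_{i\in P_j}(R_i+d_j)^2\le360h^2.$$
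By (3) and Theorem 4(i), $m\le|\mathcal P|+Ch^2H/\epsilon^2+CkH/\epsilon$.

Take $h=5(T\epsilon^2/H)^{1/(d+2)}$. If $h\le1$, then $T(5/h)^d$ cells suffice, and the bound follows. If $h>1$, use the rings themselves as cells; their diameter is at most $2hR_i$. ∎

### 4.2 Linear regression

Here $f((x,y),\theta)=(y-x^\top\theta)^2$ with $\theta\in\mathbb R^d$, and the matrix $[\mathsf X\,|\,y]$ has rank $d+1$. We discard zero rows, and we need no bound on $\theta$.

**Corollary 10.** Let $d\ge3$. Every data set has a projective DPP of size $O_d(\epsilon^{-2d/(d+2)}\log(2/\delta))$ that is an $\epsilon$-coreset with probability at least $1-\delta$. Conversely, for each small $\epsilon$ there is a data set on which every $m$-DPP with marginals proportional to the sensitivities and $\mathbb E\mathcal E\le\epsilon$ has $m=\Omega_d(\epsilon^{-2d/(d+2)})$.

*Proof.* Let $a_i\in\mathbb R^{d+1}$ be the rows of an orthonormal basis of the column space of $[\mathsf X\,|\,y]$. Then $r_i(\theta)=\langle a_i,z_\theta\rangle^2$ for a unit vector $z_\theta$. A net of radius $\epsilon/(6(d+1))$ among the $z_\theta$ gives an $\epsilon$-grid, so $\log\eta=O_d(\log(2/\epsilon))$.

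Take $p_i=\|a_i\|^2/(d+1)$ and $\hat a_i=a_i/\|a_i\|$. Then $s\le d+1$ and $u_\theta(i)=(d+1)\langle\hat a_i\hat a_i^\top,z_\theta z_\theta^\top\rangle$. Partition the sphere into $O_d(h^{-d})$ sets of diameter at most $h$. Bounding the maximum in Definition 3 by a Frobenius norm gives $w\le2(d+1)h$. Now apply Theorem 4(i) with $h=\epsilon^{2/(d+2)}$.

For the converse, let the rows $(x_i,y_i)$ be unit vectors, forming a set that is invariant under signed permutations and nearly uniform on the sphere. All sensitivities are then equal. Fix a finite $\Gamma$, depending only on $d$, whose matrices $z_\theta z_\theta^\top$ span the symmetric matrices. By (3), $w(\mathcal P)^2$ is at least $c_d$ times the mean squared Frobenius distance from $\hat a_i\hat a_i^\top$ to its cell average.

The unit vectors $a$ with $aa^\top$ in a given ball of radius $t$ lie in two caps of radius $O(t)$. If the data are close enough to uniform, then for every $J\le\epsilon^{-2}$, any $J$ balls of radius $c_dJ^{-1/d}$ therefore miss half of the matrices $\hat a_i\hat a_i^\top$. Thus $w(\mathcal P)^2\ge c_d|\mathcal P|^{-2/d}$ whenever $|\mathcal P|\le\epsilon^{-2}$, and so $m^\circ\ge c_d\epsilon^{-2d/(d+2)}$. Theorem 4(iii) concludes, since $2d/(d+2)>1$. ∎

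## 5. Implementation

Once its blocks are known, a block DPP can be sampled in time $O(n)$. We do not know how to find the best partition efficiently, but one can come within a factor $O(\log\eta)$ of the best kernel.

**Corollary 11.** Suppose that some $m$-DPP satisfies the hypotheses of Theorem 4(ii). From $p$ and the profiles on an $\epsilon$-grid, one can compute a block DPP of size at most $Cm\log(2\eta/\delta)$ that is an $\epsilon$-coreset with probability at least $1-\delta$. Given $s$, the expected time is polynomial in the size of this input.

*Proof.* Find the least integer $M$ that satisfies (4) and for which the following linear program in $\nu$ is feasible: condition (1) with $\pi=Mp$, and $\mathcal D_\nu(u_\theta/M)\le50\epsilon^2$ for all $\theta\in\Gamma$. By Lemma 7 and (2), $M\le m\le n$.

Repeat the procedure of Lemma 6 for the functions $u_\theta/M$ until it succeeds. The result has at most $9M$ cells and $v\le CM\epsilon^2$. Apply (3) and Theorem 4(i). ∎

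## 6. Conclusion

The optimal size of a determinantal coreset is set by a trade-off between the number of cells in a partition and the Gaussian width left inside them. Up to an absolute factor, this answers the questions of Tremblay et al. on the number of samples and on the best kernel.

Three limits remain. Theorem 4 does not locate the optimum when it lies below the threshold (4). The efficient construction loses a factor $\log\eta$ and must read the whole grid. Finally, the lower bounds concern the weights $1/\pi_i$ of Theorem 2. Other weights can give smaller coresets; for regression, Carathéodory's theorem gives exact ones of size $O(d^2)$.

## Appendix A. Proof of Theorem 4(i)

We use generic chaining, with Talagrand's functionals $\gamma_1,\gamma_2$. Suppose that a process on a finite set $T$ satisfies
$$\mathbb P\big(|X_t-X_{t'}|>\sqrt z\,d_2(t,t')+z\,d_1(t,t')\big)\le2e^{-z}\qquad(z\ge0)$$
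for two pseudometrics $d_1,d_2$. Then for $z\ge1$, with probability at least $1-e^{-z}$,
$$\max_t|X_t-X_{t_0}|\le C\big(\gamma_2(T,d_2)+\gamma_1(T,d_1)+\sqrt z\operatorname{diam}_{d_2}T+z\operatorname{diam}_{d_1}T\big)$$
(Dirksen, 2015, Theorem 3.5). One always has $\gamma_1(T,d_1)\le C\operatorname{diam}_{d_1}T\cdot\log|T|$. If $d_2$ is the $L^2$ distance of a centred Gaussian process, the majorizing measure theorem bounds $\gamma_2(T,d_2)$ by $C$ times the expected maximum of that process (Talagrand, 2014).

**Step 1 (Blocks).** Go through each cell in any order, and start a new block whenever the next point would bring the mass of the current block above $1/M$. Every block is a singleton or has mass at most $1/M$, so $\pi_i\ge\min(1,Mp_i)$. Two consecutive blocks of a cell have total mass above $1/M$. Hence there are at most $|\mathcal P|+2M$ blocks.

**Step 2 (On the grid).** Let $I_B$ be the point drawn from block $B$, so that $\hat L(\theta)/L(\theta)=\sum_Bp(B)u_\theta(I_B)$. The terms are independent, and those that are random lie in $[0,b]$, where $b=s/M$. Since the blocks refine $\mathcal P$, every function $g$ satisfies
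$$\operatorname{Var}\sum_Bp(B)g(I_B)\le Q_{\mathcal P}(g)/M.$$

Let $T=\{0\}\cup\{u_\theta:\theta\in\Gamma\}$. By Bernstein's inequality, the chaining bound applies to the centred sums, with $d_2(g,g')^2=2Q_{\mathcal P}(g-g')/M$ and $d_1(g,g')=Cb\,\mathbf 1_{g\ne g'}$. So with probability at least $1-\delta/2$,
$$\max_{\theta\in\Gamma}\Big|\frac{\hat L(\theta)}{L(\theta)}-1\Big|\le C\Big(\frac{w+\sqrt{v\log(2/\delta)}}{\sqrt M}+b\log\frac{2\eta}\delta\Big)\le\frac\epsilon2.$$

**Step 3 (Off the grid).** Fix $\theta^*\in\Gamma$ and let $e_i=\sup_{\theta\mapsto\theta^*}|r_i(\theta)-r_i(\theta^*)|\le\sigma_i$. For every $\theta$ mapped to $\theta^*$, the values of $\hat L/L$ at $\theta$ and $\theta^*$ differ by at most $\sum_{i\in\mathcal S}e_i/\pi_i$. This sum has mean at most $\epsilon/3$, and its random terms are independent and lie in $[0,b]$. By Bernstein's inequality, it exceeds $\epsilon/2$ with probability at most $e^{-c\epsilon/b}\le\delta/(2\eta)$. A union bound finishes the proof. ∎

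## Appendix B. Proof of Lemma 6

The opening step below resembles the rounding of Kleinberg and Tardos (2002). Attaching leftover points through a neighbour is familiar from facility location (Chudak and Shmoys, 2003).

**Step 1 (The procedure).** Each cell has an *anchor*, which is a data point that need not belong to the cell. Every point with $\pi_i>1$ starts a cell and is its anchor. There are fewer than $M$ such points. Let $U$ be the set of points not yet placed. While $U$ is nonempty, do one of the following.

- *Attach.* If some $i\in U$ has $q_i(U)\le1/4$, draw $j$ from $q_i$ conditioned on the complement of $U$, and place $i$ in the cell of $j$.
- *Open.* Otherwise, draw $a\in U$ with probability $\pi_a/\pi(U)$ and create a cell with anchor $a$. Place each $i\in U$ in this cell independently with probability $\nu_{ia}/(\pi_i\pi_a)$, which is at most $1$ by (1).

Given $a$, an opening removes from $U$ an expected $\pi$-mass of $q_a(U)\in(1/4,1]$. The expected number of openings is therefore at most $4M$. With probability at least $1/2$, the procedure ends with at most $9M$ cells.

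Fix one of the functions $g$, and rescale so that $b=1$. Put
$$e_i=\big(g(i)-g(\text{anchor of }i)\big)^2,\qquad\phi_i=\sum_jq_{ij}(g(i)-g(j))^2.$$
Both lie in $[0,1]$, and $\sum_i\pi_i\phi_i=\mathcal D:=\mathcal D_\nu(g)$. Let $A$ be the sum of $\pi_ie_i$ over the points placed by openings, and $B$ the same sum over the attached points. The cell average minimizes squared error, so $MQ_{\mathcal P}(g)\le A+B$.

**Step 2 (A martingale bound).** Let $Y_t\ge0$ be adapted, with conditional means $\bar Y_t$ given the past. Suppose that, given the past and possibly one further variable, $Y_t$ is a sum of independent $[0,1]$-valued variables with total mean at most $1$. Applying convexity twice gives
$$\mathbb E[e^{\lambda Y_t}\mid\text{past}]\le\exp\big((e^{e^\lambda-1}-1)\bar Y_t\big).$$
Markov's inequality for the resulting supermartingales, with $\lambda=\pm1/5$, shows that each of
$$\sum_tY_t\le\tfrac54\sum_t\bar Y_t+7z,\qquad\sum_t\bar Y_t\le\tfrac54\sum_tY_t+7z\tag{6}$$
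fails with probability at most $e^{-z}$.

**Step 3 (Openings).** At an opening, let $Y$ and $Y'$ be the sums of $\pi_ie_i$ and of $\pi_i\phi_i$ over the points just placed. Both satisfy the hypothesis of Step 2, with the anchor as the further variable. Since $q_i(U)>1/4$ for every $i\in U$,
$$\bar Y=\frac{\sum_{i,a\in U}\nu_{ia}(g(i)-g(a))^2}{\pi(U)}\le\frac{\sum_{i\in U}\pi_i\phi_i}{\pi(U)}\le4\,\frac{\sum_{i\in U}\pi_i\phi_i\,q_i(U)}{\pi(U)}=4\bar Y'.$$
Each point is placed once, so the $Y'$ sum to at most $\mathcal D$. The first bound of (6) for $Y$ and the second for $Y'$ give $A\le7\mathcal D+42z$.

**Step 4 (Attachments).** If $i$ is attached through $j$, then $e_i\le2(g(i)-g(j))^2+2e_j$. The variable $\pi_ie_i\in[0,1]$ therefore has conditional mean at most
$$\tfrac83\sum_{j\notin U}\nu_{ij}\big((g(i)-g(j))^2+e_j\big).$$

Sum this over the attached points $i$. The coefficient of $e_j$ is at most $\frac83\sum_i\nu_{ij}$, where $i$ ranges over the points placed after $j$. The sum $\sum_i\nu_{ij}$ is always at most $\pi_j$. It is at most $\pi_j/4$ if $j$ was itself attached, because $q_j(U)\le1/4$ at that moment. The conditional means thus add up to at most $\frac83(\mathcal D+A)+\frac23B$. By (6),
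$$B\le\tfrac{10}3(\mathcal D+A)+\tfrac56B+7z,\qquad\text{so}\qquad B\le20(\mathcal D+A)+42z.$$

Take $z=\log(12N)$. The three bounds used for each of the $N$ functions all hold with probability at least $3/4$. Together with Step 1, this proves the lemma. ∎

## Appendix C. Proof of Lemma 7

We reveal the points of the sample in random order, as in Pemantle and Peres (2014). Along this martingale we apply Lindeberg's method to a smoothed maximum, as Chatterjee (2005) and Chernozhukov et al. (2013) do in related arguments for independent variables. We first bound the effect of revealing one point.

**Lemma 12.** Let $\mathcal S$ be strongly Rayleigh of size $m$, let $I$ be uniform in $\mathcal S$, and let $g$ have oscillation at most $b$. Write $V=\operatorname{Var}\Lambda(g)$. Let $y_i$ and $\Delta_i$ be the changes in the mean and in the variance of $\Lambda(g)$ caused by conditioning on $I=i$. Then
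$$|y_i|\le b,\qquad|\Delta_i|\le2b^2,\qquad\mathbb Ey_I^2\le2V/m,\qquad\mathbb E|\Delta_I|\le4V/m.$$

*Proof.* We have $\mathbb P(I=i)=\pi_i/m$, and the law of $\mathcal S$ given $I=i$ is its law given $i\in\mathcal S$. By the definition of $\nu$,
$$y_i=\sum_jq_{ij}(g(i)-g(j)).\tag{7}$$
With $\phi_i$ as in Appendix B, this gives $y_i^2\le\phi_i\le b^2$. By (2), $\mathbb E\phi_I=2V/m$.

Fix $i$, and add a constant to $g$ so that $g(i)=0$. Consider the monic polynomials
$$h(t)=P(t\mathbf 1-g),\qquad h_i(t)=\partial_iP(t\mathbf 1-g)/\pi_i.$$
The roots $\lambda_a$ of $h$ are real by the strong Rayleigh property. They lie in $[-b,b]$, because $h(t)=\mathbb E\prod_{j\in\mathcal S}(t-g(j))$.

The polynomial $P$ is affine in $z_i$, so $\operatorname{Im}(\partial_iP/P)\le0$ when all variables lie in the upper half-plane. Hence $h_i/h$ has only simple poles, with positive residues. It behaves like $1/t$ at infinity, so
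$$h_i(t)/h(t)=\sum_a\frac{c_a}{t-\lambda_a}$$
for a probability vector $(c_a)$.

Let $N_2(h)$ denote the sum of the squared roots of $h$. Newton's identity gives $V=\mathbb E\Lambda(g^2)-N_2(h)$, and the same formula holds for the conditioned sample with $h_i$. By (7) applied to $g^2$, conditioning changes $\mathbb E\Lambda(g^2)$ by $-\phi_i$. Comparing the coefficients of $t^{-2}$ in $\log(th_i/h)$ gives
$$N_2(h)-N_2(h_i)=2\sum_ac_a\lambda_a^2-\Big(\sum_ac_a\lambda_a\Big)^2\in[0,2b^2].$$
Thus $-\phi_i\le\Delta_i\le2b^2$. By the law of total variance $\mathbb E\Delta_I\le0$, so $\mathbb E|\Delta_I|\le2\mathbb E\phi_I=4V/m$. ∎

*Proof of Lemma 7.* Append the functions $-g_a$, so that $X$ and $G$ have $2\eta$ coordinates. Put $\ell=\log(2e\eta)$ and $\ell'=\log(em)$. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $X$ given the first $t$ revealed points. Write $\mathbb E_t$ for the corresponding conditional expectation, and let $V_t=\max_a(\Sigma_t)_{aa}$.

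Put $y=\mu_{t+1}-\mu_t$ and $R=\Sigma_{t+1}-\Sigma_t$. Then $\mathbb E_ty=0$ and $\mathbb E_t[yy^\top+R]=0$. The unrevealed points form a strongly Rayleigh sample of size $m-t$. Lemma 12 and polarization therefore give
$$|y_a|\le b,\qquad|R_{aa'}|\le4b^2,\qquad\mathbb E_t|y_ay_{a'}|\le\frac{2V_t}{m-t},\qquad\mathbb E_t|R_{aa'}|\le\frac{4V_t}{m-t}.\tag{8}$$

**Step 1 (Conditional variances).** Let $0<\lambda\le1/(2b^2)$. Lemma 12 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E_te^{\lambda(\Sigma_{t+1})_{aa}}\le e^{\lambda'(\Sigma_t)_{aa}},\qquad\lambda'=\lambda+\frac{8b^2\lambda^2}{m-t}.$$
Note that $1/\lambda'\ge1/\lambda-8b^2/(m-t)$. Start from $\lambda=1/(16b^2\ell')$ and iterate backwards in time. The parameter never exceeds $2\lambda$, so $\mathbb Ee^{\lambda(\Sigma_t)_{aa}}\le e^{2\lambda V_0}$. Summing over $a$ and using Jensen's inequality,
$$\mathbb EV_t\le2V_0+16b^2\ell\ell'.\tag{9}$$

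**Step 2 (A smooth test function).** Let $\tau=\max(\epsilon,\sqrt{V_0}/10)$ and $\beta=\ell/\tau$, so that $\beta b\le1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Put
$$F(x)=\chi\Big(\ell^{-1}\log\sum_ae^{\beta x_a}\Big).$$
Then $\mathbf 1\{\max x\le\tau\}\le F(x)\le\mathbf 1\{\max x\le3\tau\}$.

Let $\omega_a=e^{\beta x_a}/\sum_{a'}e^{\beta x_{a'}}$. For a tuple $\mathbf a$ of $j$ indices, $1\le j\le6$, let $W_{\mathbf a}$ be the product of the $\omega_a$ over its distinct indices. Repeated use of $\partial_{a'}\omega_a=\beta\omega_a(\mathbf 1_{a=a'}-\omega_{a'})$ gives
$$|\partial_{\mathbf a}F|\le C\ell^{-1}\beta^jW_{\mathbf a},\qquad\sum_{\mathbf a}W_{\mathbf a}\le C,\qquad\|\nabla^kW_{\mathbf a}\|_1\le C\beta^kW_{\mathbf a}\quad(k=1,2),\tag{10}$$
where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Step 3 (One revealed point).** For $u\in[0,1]$, let $\langle\cdot\rangle_u$ denote expectation under the Gaussian law with mean $\mu_t+uy$ and covariance $\Sigma_t+u^2R$. This covariance is a convex combination of $\Sigma_t$ and $\Sigma_{t+1}$. Define
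$$\mathcal B=\sum_{a,a'}R_{aa'}\partial_a\partial_{a'},\qquad\mathcal A=y\cdot\nabla+u\mathcal B.$$
Gaussian interpolation gives $\frac d{du}\langle\varphi\rangle_u=\langle\mathcal A\varphi\rangle_u$ for smooth $\varphi$ with bounded derivatives. For $\psi(u)=\langle F\rangle_u$ we obtain
$$\psi'(0)=\langle y\cdot\nabla F\rangle_0,\qquad\psi''(0)=\langle(yy^\top+R)\cdot\nabla^2F\rangle_0,\qquad\psi'''(u)=\langle(\mathcal A^3+3\mathcal A\mathcal B)F\rangle_u.$$
The first two expressions have conditional mean zero.

The third is a bounded combination of sums $\sum_{\mathbf a}T_{\mathbf a}\langle\partial_{\mathbf a}F\rangle_u$ of orders $3\le j\le6$, where $T_{\mathbf a}$ is a product of entries of $y$ and $R$. Each product contains an entry of $R$ or two entries of $y$. Hence (8) gives $\mathbb E_t|T_{\mathbf a}|\le Cb^{j-2}V_t/(m-t)$.

By (8) and (10), $|\mathcal AW_{\mathbf a}|\le CW_{\mathbf a}$, so Grönwall's lemma gives $\langle W_{\mathbf a}\rangle_u\le C\langle W_{\mathbf a}\rangle_0$. The right side is determined by the first $t$ points. Taylor's formula and (10) now yield
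$$\big|\mathbb E_t[\psi(1)-\psi(0)]\big|\le C\ell^{-1}\beta^3b\,\frac{V_t}{m-t}.$$

**Step 4 (Conclusion).** At time $0$ the Gaussian law is that of $G$, and at time $m$ it is the point mass at $X$. Summing over $t$ and using (9) and $V_0\le100\tau^2$,
$$|\mathbb EF(X)-\mathbb EF(G)|\le C\ell^2\ell'\,\frac b\tau\Big(1+\ell\ell'\frac{b^2}{\tau^2}\Big)\le\frac14,$$
provided the constant $c$ in the statement is small enough. Hence $\mathbb P(\max_a|G_a|\le3\tau)\ge1/2$.

For a coordinate of variance $V_0$, this forces $\sqrt{V_0}\le5\tau$. By the definition of $\tau$, it follows that $\tau=\epsilon$. The Gaussian Poincaré inequality bounds the variance of $\max_a|G_a|$ by $V_0$. A mean and a median differ by at most one standard deviation, so $\mathbb E\max_a|G_a|\le3\epsilon+5\epsilon$. ∎

## Appendix D. Proof of Theorem 8

Constants in this appendix may depend on $D$ and $\kappa$. Rescale the metric so that $R=1$. We use Dudley's and Sudakov's inequalities for Gaussian processes (see Talagrand, 2014).

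### D.1 Upper bound

Take $p_i=\frac12\big(1/n+r_i(\theta^{\rm opt})\big)$ and $\varphi_i(\theta)=f(x_i,\theta)/(L^{\rm opt}p_i)$. Each $\varphi_i$ is $2\kappa$-Lipschitz, and $\varphi_i(\theta^{\rm opt})\le2$. Hence $0\le\varphi_i\le2+4\kappa$. Since $u_\theta(i)=\varphi_i(\theta)L^{\rm opt}/L(\theta)$, we have $s\le2+4\kappa$. For the same reason, it suffices to bound $v$ and $w$ with $\varphi$ in place of $u$.

Such functions fall into at most $\exp(Ch^{-D})$ classes of uniform diameter $h$. This is the argument of Kolmogorov and Tikhomirov (1959), which runs as follows. For $j=0,\dots,J$, record $\lfloor2^j\varphi\rfloor$ on a net of radius $2^{-j}$. Given the previous level, each of the at most $(3\cdot2^j)^D$ entries has $O(\kappa)$ possible values. Two functions with the same record differ by at most $(1+4\kappa)2^{-J}$.

Partition the data by these classes, with $h=C\log^{-1/D}(1/\epsilon)$ chosen so that $|\mathcal P|\le1/\epsilon$. Then $v\le h^2$. The Gaussian process built from $\varphi$ has standard deviation at most $h$ and is $2\kappa$-Lipschitz in $L^2$. Dudley's inequality gives
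$$w\le Ch+C\int_0^{2h}\sqrt{D\log(6\kappa/t)}\,dt\le Ch\sqrt{\log(1/h)}.$$

There is an $\epsilon$-grid with $\log\eta\le C\log(1/\epsilon)$. So Theorem 4(i) applies with
$$M=Ch^2\epsilon^{-2}\big(\log(1/h)+\log(1/\delta)\big).$$
This gives the stated size. For small $\epsilon$ we have $M\ge s\epsilon^{-1}\log^2(1/\epsilon)$, which gives (5).

### D.2 Lower bound

**The instance.** Let $\Theta=[-1,1]^D$ with the sup norm. Put $J=\lceil(128\log(2/\epsilon^2))^{1/D}\rceil$ and $h=1/J$. Divide $\Theta$ into $N=J^D$ cubes of half-side $h$, with centres $\theta_1,\dots,\theta_N$. The data set is $\{-1,1\}^N$, so $n=2^N$, and
$$f(x,\theta)=1+\sum_ax_a\big(h-\|\theta-\theta_a\|_\infty\big)_+.$$
This cost is nonnegative and $1$-Lipschitz, with $L\equiv n$ and $\sigma_x\le2/n$. Let $\Gamma=\{\theta_1,\dots,\theta_N\}$. We bound $w(\mathcal P)$ from below for any $p$ and any partition with at most $\epsilon^{-2}$ cells.

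**Many coordinates stay random within cells.** The set $A=\{x:p_x\le2/n\}$ contains at least half of the points. Let $X$ be uniform on $A$, and let $Z$ be its cell. With $H$ denoting Shannon entropy,
$$N\log2-H(X\mid Z)\le\log(2/\epsilon^2)\le N/128.$$
Call a pair $a\ne a'$ *bad* if $2\log2-H(X_a,X_{a'}\mid Z)>1/32$. By subadditivity of entropy, there are at most $N/4$ disjoint bad pairs. Removing a maximal disjoint family leaves at least $N/2$ coordinates with no bad pair among them.

For two of these coordinates, Pinsker's inequality shows that the law of $(X_a,X_{a'})$ given $Z$ is, on average, within total variation $1/8$ of uniform. Hence
$$\mathbb E\min_\pm\mathbb P(X_a-X_{a'}=\pm2\mid Z)\ge1/8.\tag{11}$$

**These coordinates are separated.** Let $g=u_{\theta_a}-u_{\theta_{a'}}$, so that $g(x)=h(x_a-x_{a'})/(np_x)$. Consider the points $x\in A$ with $g(x)\ne0$ and $g(x)g^{\mathcal P}(x)\le0$. By (11), there are at least $|A|/8\ge n/16$ of them. Each contributes at least $p_xg(x)^2\ge2h^2/n$ to $Q_{\mathcal P}(g)$. Thus $Q_{\mathcal P}(g)\ge h^2/8$.

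Sudakov's inequality now gives $w(\mathcal P)\ge ch\sqrt{\log N}$. Therefore, for every $p$,
$$m^\circ(p)\ge\epsilon^{-2}\min(1,ch^2\log N)\ge c\,\frac{\log\log(1/\epsilon)}{\epsilon^2\log^{2/D}(1/\epsilon)}.$$

Finally, take an $m$-DPP as in the statement and put $p=\pi/m$. We may assume $m\le\epsilon^{-2}$, since otherwise there is nothing to prove. The second term in the minimum in (5) is below $1$ on this instance, so $m/s\ge\epsilon^{-1}\log^2(1/\epsilon)$. As $\log\eta=O(\log\log(1/\epsilon))$, condition (4) holds for small $\epsilon$. Theorem 4(ii) concludes. ∎
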